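# LENGTH OF EXPERIMENTS FOR DISCRETE-TIME RECURRENT NETS WITH REPEATED INPUT WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider discrete-time recurrent nets with at most $n$ neurons, arbitrary initial states, and an odd real-analytic activation having the independence property, such as $\tanh$. Assume that no row of the input matrix is zero, and that no row occurs more than $r$ times up to sign. Let $L$ be the worst-case length of the shortest input separating two such nets with different input/output maps. We show that $L=n+1$ for $r=1$, that $\log L$ has order $\sqrt{n\log n}$ for $r=2,3$, and that $\log L$ has order $n\log r$ for $4\le r\le n$. For $r=n$ we obtain $L=n^{(1+o(1))n}$. The lower bounds for $r\ge4$ hold even if the whole state is measured.

Keywords: recurrent networks, identifiability, length of experiments, lower bounds.

## 1. Introduction

This paper concerns discrete-time recurrent neural networks, that is, systems

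$$
x(t)=\vec\sigma\big(Ax(t-1)+Bu_t\big),\qquad y(t)=Cx(t),\qquad x(0)=x_0. \tag{1}
$$

Here $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$, and $\vec\sigma$ applies a fixed function $\sigma:\mathbb R\to\mathbb R$ to each coordinate.

Albertini and Sontag [3] proved that the input/output (i/o) map of an observable net, started at an arbitrary state, determines its weights up to renumbering of neurons and changes of sign. This extended their work on the zero initial state [1, 2]. Their theorem applies to nets in which the rows of $B$ are nonzero and distinct up to sign. For such nets, inputs of length $n+1$ already carry all the information in the i/o map.

We ask how much of this survives when rows of $B$ may repeat. If each row may occur twice, no polynomial bound on the length of experiments is possible. If each may occur four times, the length becomes exponential, and with no limit on repetitions it is $n^{(1+o(1))n}$. For analytic $\sigma$ and nonzero rows, we prove upper and lower bounds whose logarithms have the same order at every multiplicity. The phenomenon comes from the arbitrary initial states treated in [3]: from the zero state, length $2n$ suffices at every multiplicity.

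For feedforward nets, where no time horizon arises, uniqueness of weights is studied in [17] and [18]. The results of [15] and [8] bound the *number* of experiments or samples for analytic models, which is a different matter from their length. Equivalence of rectifier recurrent nets over finite alphabets is undecidable [5], and threshold nets can have exponentially long transients [7]. Neither of those activations has the independence property assumed in [3]. In our examples every neuron is analytic and is driven at every step by an unrestricted real input. We know of no earlier bounds of the present kind for this model.

## 2. The activation function and the input matrix

Following [3], $\sigma$ has the *independence property* (**IP**) if the functions

$$1,\ \sigma(b_1u+\beta_1),\ \dots,\ \sigma(b_lu+\beta_l)$$

are linearly independent whenever all $b_i\ne0$ and $(b_i,\beta_i)\neq\pm(b_j,\beta_j)$ for $i\ne j$.

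*Throughout, $\sigma$ is odd, real-analytic, and satisfies* **IP**. The standard example is $\tanh$ (see [17]). Analyticity is not assumed in [3]. We use it to choose inputs which avoid accidental coincidences.

Write $M_i$ for the $i$-th row of a matrix $M$. A *net* is a quadruple $\Sigma=(A,B,C,x_0)$, and its *dimension* is its number of neurons. For $r\ge1$, let $\mathcal S_r$ be the class of nets such that

$$
B_i\neq0\quad\text{and}\quad \#\{j\mid B_j=\pm B_i\}\le r\qquad\text{for all } i .
$$

The class considered in [3] is $\mathcal S_1$. Logarithms are natural unless a base is shown.

## 3. Statement of the main results

Two nets with the same $m$ and $p$ *agree up to time $T$* if they produce the same $y(0),\dots,y(T)$ for every input sequence. They are *i/o equivalent* if they agree up to every time. They are *equivalent* if, for some signed permutation matrix $Q$,

$$\tilde A=Q^{-1}AQ,\quad \tilde B=Q^{-1}B,\quad \tilde C=CQ,\quad \tilde x_0=Q^{-1}x_0 .$$

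Because $\sigma$ is odd, equivalent nets are i/o equivalent.

**Definition 3.1** $L(n,r)$ is the least $T$ such that any two nets in $\mathcal S_r$, of dimension at most $n$, which agree up to time $T$ are i/o equivalent. The numbers $m$ and $p$ are unrestricted.

Clearly $L$ is nondecreasing in both arguments. It will follow from Corollary 4.3 that $L$ is the same for all $\sigma$ satisfying our assumptions.

**Theorem 1** *Let $\sigma$ be odd and real-analytic, and let it satisfy* **IP**.

*(a) $L(n,1)=n+1$.*

*(b) As $n\to\infty$,*

$$
\log L(n,2)\sim\sqrt{\tfrac12\,n\log n},\qquad \log L(n,2)\le\log L(n,3)\le(1+o(1))\sqrt{n\log n}.
$$

*(c) There are absolute constants $c_1,c_2>0$ such that, for $4\le r\le n$ and $r_*=\min\{r,\,n/\log n\}$,*

$$
\max\left\{2^{\,n/6-5},\ \Big(\frac{c_1r_*}{\log r}\Big)^{n}\right\}\ \le\ L(n,r)\ \le\ \Big(\frac{c_2\,r}{\log r}\Big)^{n}. \tag{2}
$$

For $r\le n/\log n$, the bounds (2) determine $L(n,r)^{1/n}$ up to a constant factor. They also give $\log L(n,r)\sim n\log r$ as $r\to\infty$, uniformly in $n\ge r$. In particular, $L(n,n)=n^{(1+o(1))n}$.

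The uniqueness theorem of [3] fails in $\mathcal S_2$ for a trivial reason. If $B=(1,1)^\top$, $x_0=0$, and the rows of $A$ have equal sums, then the two neurons always coincide. Only the common sum can be recovered, even with $C=I$. One might hope that short experiments suffice for those nets whose weights *are* determined by the i/o map. The next result rules this out.

**Theorem 2** *Let $\sigma$ be as in Theorem 1, $n\ge30$, and $4\le r\le n$. There are single-input nets $\Sigma_\theta=(A_\theta,B,I,x_0)\in\mathcal S_r$, $\theta\in\mathbb R$, of a common dimension $n'\le n$, and an integer $T$ no smaller than the left side of (2), such that:*

1. *all the nets $\Sigma_\theta$ agree up to time $T$;*
2. *no two of them are equivalent;*
3. *for all but finitely many $\theta$, every net of dimension at most $n'$ which is i/o equivalent to $\Sigma_\theta$ is equivalent to it.*

*The matrices and $x_0$ do not depend on $\sigma$, and they have integer entries when $\theta$ is an integer. For $r=n$ one may take $B=(1,\dots,1)^\top$.*

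**Remark 3.2** The nets $\Sigma_\theta$ are observable, since $C=I$. By contrast, for a net in $\mathcal S_1$ with $C=I$, inputs of length two determine the weights. This follows from the last argument of Section 6.5, with $x^*=x_0$.

**Remark 3.3** If both initial states are zero, agreement up to time $2n$ implies i/o equivalence, for every $r$. This is shown at the end of Section 4.

**Remark 3.4** The results are worst-case statements about exact agreement in discrete time. The lower bounds remain valid if zero rows of $B$ are allowed, but we prove no upper bound for that larger class. We also leave open the constant in (b) for $r=3$.

## 4. Partitions of the neurons

Let $\Sigma$ be a net with no zero row in $B$. After changing signs of neurons, we may assume that the first nonzero entry of every $B_i$ is positive. Then $B_i=\pm B_j$ only if $B_i=B_j$. The set of all indices with a given row of $B$ will be called a *group*.

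For a partition $\pi$ of the neurons, let

$$V_\pi=\{x\mid x_i=x_j\text{ whenever } i,j \text{ lie in the same class of }\pi\}.$$

A row vector $\ell$ satisfies $\ell V_\pi=0$ exactly when its entries sum to zero on every class. Define partitions $\pi(x)$ and $\Phi(\pi)$ by

$$
\begin{array}{lcl}
i\sim j\text{ in }\pi(x)&\iff& B_i=B_j\ \text{ and }\ A_ix=A_jx,\\
i\sim j\text{ in }\Phi(\pi)&\iff& B_i=B_j\ \text{ and }\ (A_i-A_j)V_\pi=0 .
\end{array}
$$

Directly from the definitions,

$$x\in V_\pi\ \Longrightarrow\ \vec\sigma(Ax+Bu)\in V_{\Phi(\pi)}\quad\text{for all }u. \tag{3}$$

Put $\pi_1=\pi(x_0)$ and $\pi_{t+1}=\Phi(\pi_t)$.

The spaces $V_\pi$ are the polydiagonals of coupled cell theory [16]. The map $\Phi$ is a weighted step of colour refinement (see, e.g., [9]), except that a neuron does not remember its previous class. Classes can therefore merge as well as split.

**Lemma 4.1** *For every $x$, the vectors $\vec\sigma(Ax+Bu)$, $u\in\mathbb R^m$, span $V_{\pi(x)}$.*

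*Proof.* They lie in $V_{\pi(x)}$. Choose $v\in\mathbb R^m$ such that all $B_iv\ne0$, and $B_iv\neq\pm B_jv$ whenever $B_i\ne B_j$. Take one index $i$ from each class of $\pi(x)$. The pairs $(B_iv,A_ix)$ are distinct up to sign. By **IP**, the functions $s\mapsto\sigma(sB_iv+A_ix)$ are linearly independent. Hence the span has dimension at least the number of classes. ∎

Let $\mathcal F$ be the countable set consisting of all integer row vectors and all the rows $A_i-A_j$. Call an input sequence *generic* for $\Sigma$ if, for each $t\ge1$ and each $\ell\in\mathcal F$, the function

$$u\mapsto\ell\,\vec\sigma(Ax(t-1)+Bu)$$

either vanishes identically or is nonzero at $u_t$. A nonzero analytic function has a zero set of measure zero, so a generic input can be chosen one term at a time.

**Lemma 4.2** *For $t\ge1$, the states reachable at time $t$ span $V_{\pi_t}$. Along a generic input, $\pi(x(t-1))=\pi_t$, and*

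$$\ell x(t)=0\iff \ell V_{\pi_t}=0\qquad\text{for all }\ell\in\mathcal F. \tag{4}$$

*In particular, if $\ell\in\mathcal F$ and $\ell x(t)=0$ along a generic input, then $\ell x(t)=0$ along every input.*

*Proof.* Fix a generic input. The equality $\pi(x(t-1))=\pi_t$ holds for $t=1$. Whenever it holds, Lemma 4.1 and genericity give (4). Applying (4) to the rows $A_i-A_j$ then gives $\pi(x(t))=\pi_{t+1}$. This proves the second assertion by induction.

By Lemma 4.1, the successors of the generic state $x(t-1)$ span $V_{\pi_t}$. By (3), every state reachable at time $t$ lies in $V_{\pi_t}$. ∎

The *parallel net* of $\Sigma$ and $\tilde\Sigma$ runs both nets on the same input and has output $y-\tilde y$. Its output matrix is $C^\oplus=(C,-\tilde C)$. We write $\Phi^\oplus$ and $\pi_t^\oplus$ for its partition map and its partitions.

**Corollary 4.3** *For $t\ge1$, one has $y(t)=\tilde y(t)$ for all inputs if and only if $C^\oplus V_{\pi_t^\oplus}=0$.*

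This proves Remark 3.3. If both initial states are zero, then $\pi^\oplus_1$ is the partition into groups, so $\pi^\oplus_2$ refines it. The map $\Phi^\oplus$ preserves the refinement order, so each $\pi^\oplus_{t+1}$ refines $\pi^\oplus_t$. There are at most $2n$ neurons, and the sequence is therefore constant from $t=2n$ on.

## 5. Upper bounds

### 5.1. Comparing two nets

Simply counting the partitions of the parallel net would give $L(n,n)\le n^{(2+o(1))n}$. We show that it is enough to count those of each net separately. The method is Moore's argument for automata [12], combined with chains of subgroups as in the theory of register and nominal automata [11, 13].

**Proposition 5.1** *Let $\Sigma^1,\Sigma^2$ be nets of dimension at most $n$ with no zero input rows. Let $\mathcal P_s$ be the set of partitions $\pi_t$, $t\geq 1$, of $\Sigma^s$, and put $\kappa=|\mathcal P_1|+|\mathcal P_2|$. If the nets agree up to time $2n\kappa\log_2(2n)$, then they are i/o equivalent.*

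*Proof.* Let $X$ be the set of pairs $\alpha=(s,w)$, where $s\in\{1,2\}$ and $w$ is a map from the neurons of $\Sigma^s$ to $\{1,\dots,2n\}$ whose level sets form a partition in $\mathcal P_s$. The symmetric group $G$ on $2n$ letters acts on $X$ by changing labels, and it has exactly $\kappa$ orbits.

For $\zeta\in\mathbb R^{2n}$, let $\alpha(\zeta)$ be the net $\Sigma^s$ restarted at the state $(\zeta_{w(i)})_i$. Write $\alpha\equiv_k\alpha'$ if $\alpha(\zeta)$ and $\alpha'(\zeta)$ agree up to time $k$ for every $\zeta$. These are $G$-invariant equivalence relations, and each refines the preceding one.

*Step 1: a description by partitions.* The labels of $\alpha$ and $\alpha'$ together define a partition $\tau=\tau(\alpha,\alpha')$ of the corresponding parallel net. As $\zeta$ varies, the initial state of this net ranges over $V_\tau$. We claim that

$$
\alpha\equiv_k\alpha'\iff C^\oplus V_{(\Phi^\oplus)^j(\tau)}=0\quad\text{for }0\le j\le k. \tag{5}
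$$

The implication from right to left follows from (3). For the converse, the case $j=0$ is immediate. Every $x\in V_\tau$ outside finitely many proper subspaces satisfies $\pi(x)=\Phi^\oplus(\tau)$. Corollary 4.3, applied with such an initial state, gives the remaining cases.

*Step 2: one repetition implies stability.* The partition $\Phi^\oplus(\tau)$ has at most $2n$ classes. Its restriction to either component net is the image, under that net's map $\Phi$, of the restriction of $\tau$. Each $\mathcal P_s$ is closed under the corresponding $\Phi$. Thus $\Phi^\oplus(\tau)=\tau(\hat\alpha,\hat\alpha')$ for some $\hat\alpha,\hat\alpha'\in X$ belonging to the same two nets. By (5), for all $k$,

$$\alpha\equiv_{k+1}\alpha'\iff \alpha\equiv_0\alpha'\ \text{ and }\ \hat\alpha\equiv_k\hat\alpha' .$$

Hence, if $\equiv_k$ equals $\equiv_{k+1}$, it equals all the later relations.

*Step 3: the number of strict refinements.* Fix representatives $\alpha_1,\dots,\alpha_\kappa$ of the orbits. For a $G$-invariant equivalence relation $E$, let $o(E)$ be the number of orbits of $G$ on $X/E$, and let $H_i(E)$ be the stabilizer of the class of $\alpha_i$. Put

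$$\psi(E)=o(E)+\sum_{i=1}^{\kappa}\log_2[G:H_i(E)] .$$

Then $1\le\psi(E)\le\kappa(1+\log_2(2n)!)\le2n\kappa\log_2(2n)$.

If $E'$ refines $E$, then $o(E')\ge o(E)$ and $H_i(E')\subseteq H_i(E)$. If equality holds in all of these, the natural map $X/E'\to X/E$ induces a bijection between the sets of orbits and is injective on each orbit. In that case $E'=E$. So every strict refinement raises $\psi$ by at least one. The relations $\equiv_k$ are therefore constant from some $k_0\le2n\kappa\log_2(2n)-1$ on.

Finally, the partition $\pi_1^\oplus$ of the two given nets has the form $\tau(\alpha,\alpha')$. By Corollary 4.3 and (5), agreement up to time $k_0+1$ gives $\alpha\equiv_{k_0}\alpha'$. Then $\alpha\equiv_k\alpha'$ for all $k$, and the nets agree at all times. ∎

The number of partitions of an $s$-element set is at most $(s/\log(s+1))^s$ (see [4]). The function $s/\log(s+1)$ is increasing and exceeds $1$. Every $\pi_t$ refines the partition into groups, so for two nets in $\mathcal S_r$ we have $\kappa\le2\,(r/\log(r+1))^n$. This proves the upper bound in (2).

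### 5.2. Groups of size at most three

Consider a net all of whose groups have at most three elements. A *pair* will mean a two-element subset of a group. Call a row vector *balanced* if its entries sum to zero on every group. If $\pi$ refines the partition into groups, then

$$
\ell V_\pi=0\iff \ell\text{ is balanced and }\pi\text{ separates no pair }\{i,j\}\text{ with }\ell_i\ell_j\neq0. \tag{6}
$$

Indeed, suppose $\ell V_\pi=0$. Then $\ell$ is balanced. If $\pi$ separates a pair, one of its two members is alone in its class, and the corresponding entry of $\ell$ must vanish. Conversely, under the conditions on the right, the support of $\ell$ in each group lies in one class, on which $\ell$ sums to zero.

Let $E_t$ be the set of pairs separated by $\pi_t$; it determines $\pi_t$. Let $U$ be the set of pairs $\{i,j\}$ for which $A_i-A_j$ is not balanced. Form a directed graph on the pairs, with an arc $\{k,l\}\to\{i,j\}$ when $A_i-A_j$ is nonzero in both positions $k$ and $l$. By (6),

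$$E_{t+1}=U\cup\{\text{successors of elements of }E_t\}. \tag{7}$$

*Upper bound in Theorem 1(a).* The parallel net of two nets in $\mathcal S_1$ has groups of size at most two, and at most $n$ pairs. Suppose that the nets agree up to time $n+1$. By Corollary 4.3 and (6), the rows of $C^\oplus$ are balanced, and none is nonzero at both members of a pair in $E_1\cup\dots\cup E_{n+1}$.

By (7), an element of any $E_t$ can be reached from $E_1\cup U$, and hence by a path of length at most $n-1$. Since $U\subseteq E_2$, that element belongs to $E_1\cup\dots\cup E_{n+1}$. By (6), the nets agree at all times.

*Upper bounds in Theorem 1(b).* For a net in $\mathcal S_r$ with $r\le3$, add to the graph a vertex $*$ with a loop and with arcs to all of $U$. The graph now has $\nu\le 1+n(r-1)/2$ vertices. By (7), $E_t\cup\{*\}$ is the set of endpoints of walks of length $t-1$ starting in $E_1\cup\{*\}$.

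A Boolean matrix of order $\nu$ has at most $O(\nu^2)+g(\nu)$ distinct powers [14]. Here $g(\nu)$ is the largest least common multiple of positive integers with sum at most $\nu$. Landau [10] proved that $\log g(\nu)\sim\sqrt{\nu\log\nu}$. Applying this to each of the two nets, Proposition 5.1 gives

$$\log L(n,r)\le(1+o(1))\sqrt{\tfrac{r-1}{2}\,n\log n}\qquad(r=2,3).$$

## 6. Lower bounds

### 6.1. Signals

From now on $m=1$, and the input weights of the nets we construct are positive integers. A *signal* is a fixed integer linear combination $f$ of the state coordinates. Its value at time $t$ is written $f(t)$.

In the definition of a signal, each occurrence of $\langle f\rangle$ introduces a new neuron whose row of $A$ is $f$. If its input weight is $b$, its value at time $t+1$ is $\sigma(f(t)+bu_{t+1})$. Definitions may refer to one another cyclically: one first lists all the neurons, which fixes the signals, and then reads off the rows of $A$.

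Neurons are arranged in *modules*. All neurons of a module have the same input weight. Unless stated otherwise, different modules have different input weights.

**Lemma 6.1** *Fix a generic input, and consider neurons with a common input weight.*

*(i) $x_i(t+1)=x_j(t+1)$ if and only if $A_ix(t)=A_jx(t)$.*

*(ii) If the entries $i,j,k,l$ of $Ax(t)$ are $a+w,\ a,\ a'+w,\ a'$, then*

$$x_i(t+1)-x_j(t+1)=x_k(t+1)-x_l(t+1)\iff w=0\ \text{ or }\ a=a'.$$

*Proof.* Part (i) is a case of Lemma 4.2. By the same lemma, the equality in (ii) holds exactly when the multisets $\{a+w,a'\}$ and $\{a,a'+w\}$ coincide. ∎

For signals $f$ and $g$, define a module of four neurons by

$$f\circ g=\langle f+g\rangle-\langle f\rangle-\langle g\rangle+\langle0\rangle .$$

By (ii), along a generic input,

$$(f\circ g)(t+1)\ne0\iff f(t)\neq0\ \text{ and }\ g(t)\ne0. \tag{8}$$

### 6.2. Multiplicities one and two

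For Theorem 1(a), take $x_0=0$, $y=x_1$, and

$$x_i(t+1)=\sigma(x_{i+1}(t)+i\,u_{t+1})\quad(i<n),\qquad x_n(t+1)=\sigma(a\,x_1(t)+n\,u_{t+1}).$$

Compare $a=0$ with $a=1$, along an input generic for the parallel net. By Lemma 6.1(i), the two copies of $x_{n-j}$ first differ at time $j+2$. The outputs thus first differ at time $n+1$, and Lemma 4.2 gives $L(n,1)\ge n+1$.

For Theorem 1(b) we use cycles of prime length, a device familiar from unary automata (see [6]). Let $p_1,\dots,p_\mu$ be the first $\mu$ primes. Define

$$
\begin{array}{rcll}
d_{k,j}&=&\langle d_{k,j-1}\rangle-\langle0\rangle, & 1\le k\le\mu,\ \ j\in\mathbb Z/p_k\mathbb Z,\\
z_0&=&\langle0\rangle,\\
z_k&=&\langle z_{k-1}+d_{k,k-1}\rangle-\langle z_{k-1}\rangle, & 1\le k\le\mu .
\end{array}
$$

Each of these signals has its own module, and the output is $z_\mu$. Initially, the first neuron of each $d_{k,0}$ equals $1$ and all other neurons equal $0$. This defines a net $\Sigma\in\mathcal S_2$ of dimension $1+2\mu+2\sum p_k$. Let $\tilde\Sigma$ be the same net, with the input weight of $z_0$ replaced by an unused positive integer.

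Fix an input generic for the parallel net. The signals $d_{k,j}$ take the same values in both nets. By Lemma 6.1(i), $d_{k,j}(t)\ne0$ exactly when $t\equiv j\pmod{p_k}$. By (4), $z_0(t)\neq\tilde z_0(t)$ exactly when $t\ge1$. Lemma 6.1(ii) gives

$$
z_k(t+1)\ne\tilde z_k(t+1)\iff z_{k-1}(t)\ne\tilde z_{k-1}(t)\ \text{ and }\ t\equiv k-1\!\!\pmod{p_k}.
$$

By induction on $k$, we have $z_k(t)\ne\tilde z_k(t)$ exactly when $t-k$ is a positive multiple of $p_1\cdots p_k$. The outputs first differ at time $\mu+p_1\cdots p_\mu$. By Lemma 4.2, no input separates the nets earlier.

Take $\mu$ maximal subject to the dimension being at most $n$. The prime number theorem gives $\sum p_k\sim p_\mu^2/(2\log p_\mu)$, and therefore

$$\log(p_1\cdots p_\mu)\sim p_\mu\sim\sqrt{\tfrac12\,n\log n}.$$

This completes the proof of parts (a) and (b) of Theorem 1.

### 6.3. A counter with multiplicity four

Fix integers $D\ge2$ and $\Delta\ge1$, and put $K=D+1$ and $N=\Delta+1$. The *symbols* are $0,\dots,D$. The symbol $D$ serves as a marker, and the others serve as digits. For a carry $q\in\{0,1\}$ and a symbol $s$, let

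$$
F(q,s)=\begin{cases}(1,D)&\text{if } s=D,\\ (1,0)&\text{if } (q,s)=(1,D-1),\\ (0,s+q)&\text{otherwise.}\end{cases}
$$

Define sequences $q_t$ and $a_t$ by

$$q_0=0,\quad a_0=D,\quad a_1=\dots=a_\Delta=0,\qquad (q_{t+1},a_{t+N})=F(q_t,a_t).$$

With $(q_{-1},a_{-1})=(0,0)$, the recursion holds for $t=-1$ as well.

Each round of $N$ steps adds one to a number with $\Delta$ digits. More precisely, $a_{jN}=D$, and $a_{jN+1},\dots,a_{jN+\Delta}$ are the base-$D$ digits of $j$ modulo $D^\Delta$, least significant first. Also, $q_{jN}=1$ exactly when $j$ is a positive multiple of $D^\Delta$. Hence

$$\text{the first }t\text{ with }(q_t,a_t)=(1,D)\text{ is }t=ND^\Delta. \tag{9}$$

Say that a family of signals *points to* an index at time $t$ if the signal with that index is nonzero at time $t$ and all the others are zero. Our nets consist of a control unit and a memory. The memory supplies signals $h_s$, one for each symbol. The control unit has $8K$ neurons and is given by

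$$
e_{q,s}=\gamma_q\circ h_s,\qquad
\gamma_q=\sum_{F(q',s')=(q,\,\cdot\,)}e_{q',s'},\qquad
w_s=\sum_{F(q',s')=(\,\cdot\,,s)}e_{q',s'} .
$$

We shall arrange that, along a generic input, for every $t\ge0$,

$$e\text{ points to }(q_{t-1},a_{t-1})\text{ at time }t. \tag{$10_t$}$$

If $(10_t)$ holds, then at time $t$ the family $\gamma$ points to $q_t$ and the family $w$ points to $a_{t+\Delta}$. If, in addition, $h$ points to $a_t$ at time $t$, then (8) gives $(10_{t+1})$. The memory thus only has to delay symbols by $\Delta$ steps.

The simplest memory is

$$f_{0,s}=w_s,\qquad f_{j,s}=\langle f_{j-1,s}\rangle-\langle0\rangle\quad(1\le j\le\Delta),\qquad h_s=f_{\Delta,s},$$

with one module for each $f_{j,s}$, $j\ge1$. These signals and the $e_{q,s}$ involve disjoint sets of neurons. We can therefore choose an integer initial state for which $(10_0)$ holds and each family $f_j$ points to $a_{\Delta-j}$. By Lemma 6.1(i) and induction on $t$, the statement $(10_t)$ holds and $f_j$ points to $a_{t+\Delta-j}$ at time $t$.

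For $n\ge30$, take $D=2$ and $\Delta=\lfloor n/6\rfloor-4$. The net belongs to $\mathcal S_4$, has dimension $24+6\Delta\le n$, and satisfies

$$D^\Delta\ge2^{\,n/6-5}. \tag{11}$$

### 6.4. A memory with about one neuron per symbol

To reach the second lower bound in (2), we store symbols in blocks. A block has $K$ reference signals with distinct values and $M$ data signals. A data signal holds the symbol $s$ when it equals the $s$-th reference. All these values change with the input, but the equalities among them persist.

Let $D=2^k$ with $k\ge1$, and read symbols modulo $K=2^k+1$. Fix $M\ge1$ and $\beta\ge2$, and put $\Delta=M\beta+k$. There are $\beta$ blocks, each forming one module. Block $j$, for $0\le j<\beta$, has references $\rho_{j,s}$ and data $\xi_{j,1},\dots,\xi_{j,M}$.

For $j\ge1$, block $j$ copies the preceding block:

$$\rho_{j,s}=\langle\rho_{j-1,s}\rangle,\qquad \xi_{j,i}=\langle\xi_{j-1,i}\rangle .$$

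Block $0$ receives the last block, drops its first symbol, and appends a new one. Write $\rho_s=\rho_{\beta-1,s}$, $\xi_i=\xi_{\beta-1,i}$, and $W=\sum_sw_s$, and set

$$
\begin{array}{rcl}
\rho_{0,s}&=&\langle\rho_s+W\rangle-\langle\rho_s\rangle,\\[2pt]
\xi_{0,i}&=&\langle\xi_{i+1}+W\rangle-\langle\xi_{i+1}\rangle\qquad(i<M),\\[2pt]
\xi_{0,M}&=&\sum_s\big(\langle\rho_s+w_s\rangle-\langle\rho_s\rangle\big).
\end{array} \tag{12}
$$

The dropped symbol is decoded by

$$v_{0,s}=\xi_1-\rho_{s+1},\qquad v_{l+1,s}=v_{l,s}\circ v_{l,s+2^l}\quad(0\le l<k),\qquad h_s=v_{k,s}.$$

**Proposition 6.2** *There is an integer initial state such that, along a generic input and for all $t\ge0$, the statement $(10_t)$ and the following two statements hold.*

*(I) For each $j$, the $K$ numbers $\rho_{j,s}(t)$ are distinct. Moreover $\xi_{j,i}(t)=\rho_{j,s}(t)$ for $s=a_{t+k+i\beta-1-j}$.*

*(II) For $0\le l\le k$, one has $v_{l,s}(t)=0$ if and only if $a_{t+k-l}\in\{s+1,\dots,s+2^l\}$.*

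*Proof.* At any time, the case $l=0$ of (II) follows from (I) with $j=\beta-1$ and $i=1$.

The signals $e_{q,s}$, $\rho_{j,s}$, $\xi_{j,i}$, and $v_{l,s}$ with $l\ge1$ involve disjoint sets of neurons. They can be given arbitrary integer values at time $0$, so all three statements can be arranged for $t=0$. Assume that they hold at time $t$.

Since $K=2^k+1$, the set $\{s+1,\dots,s+2^k\}$ contains every symbol except $s$. By (II), the family $h$ points to $a_t$, and $(10_{t+1})$ follows. Statement (II) at time $t+1$, for $l\geq1$, follows from (8). Statement (I) at time $t+1$, for $j\ge1$, follows from Lemma 6.1(i).

It remains to check block $0$. By $(10_t)$, the family $w$ points to $a_{t+\Delta}$, so $W(t)=w_{a_{t+\Delta}}(t)\ne0$. The numbers $\rho_s(t)$ are distinct. By Lemma 6.1(ii), so are the numbers $\rho_{0,s}(t+1)$.

For $i<M$, statement (I) gives $\xi_{i+1}(t)=\rho_s(t)$ with $s=a_{t+k+i\beta}$. Then (12) gives $\xi_{0,i}(t+1)=\rho_{0,s}(t+1)$ for the same $s$, as required.

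In the sum defining $\xi_{0,M}(t+1)$, all terms with $w_s(t)=0$ vanish. The remaining term equals $\rho_{0,s}(t+1)$ with $s=a_{t+\Delta}=a_{t+k+M\beta}$. This is (I) for $j=0$ and $i=M$. ∎

Each module has at most $4K+2M$ neurons. Counting the copying blocks, block $0$, the decoder and the control unit, the dimension is

$$(\beta-1)(M+K)+(4K+2M-2)+4kK+8K\ \le\ (\beta+1)(M+K)+(4k+10)K .$$

Suppose that $r_*\ge r_0$, where $r_0$ is a sufficiently large absolute constant. Choose

$$
M=\lfloor r_*/3\rfloor,\qquad \frac{r_*}{2\log r_*}<D=2^k\le\frac{r_*}{\log r_*},\qquad
\beta=\Big\lfloor\frac{n-(4k+10)K}{M+K}\Big\rfloor-1 .
$$

Then $K/M=O(1/\log r_*)$. Both $M$ and $kK$ are $O(r_*)$, and $r_*\le n/\log n\le n/\log r_*$. For large $r_0$ it follows that $\beta\ge2$ and $4K+2M\le r$. So the net lies in $\mathcal S_r$ and has dimension at most $n$. Furthermore,

$$\Delta\ge M\beta\ge\frac{M}{M+K}\big(n-(4k+10)K\big)-2M\ge n\big(1-O(1/\log r_*)\big).$$

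Since $\log D\le\log r_*$, we get $\Delta\log D\ge n(\log D-O(1))$. Thus, for a suitable absolute constant $c_1>0$,

$$D^\Delta\ge\Big(\frac{c_1r_*}{\log r}\Big)^n. \tag{13}$$

Decrease $c_1$, if necessary, so that $c_1r_0\le1$. The right side of (13) is then at most $1$ whenever $r_*<r_0$.

### 6.5. Proof of Theorem 2 and completion of Theorem 1

By (11) and (13), one of the two constructions gives a net $(A,B,I,x_0)\in\mathcal S_r$, of dimension $n'\le n$, for which $D^\Delta$ is at least the left side of (2). Distinct input weights for distinct modules were used only to bound the multiplicity. For $r=n$ we may therefore take all input weights equal to $1$.

Let $\ell$ be the row vector of the signal $e_{1,D}$, and put $T=ND^\Delta+1$. By (9) and $(10_t)$, along a generic input we have $\ell x(t)=0$ for $t<T$, while the state $x^*=x(T)$ satisfies $\ell x^*\neq0$. By Lemma 4.2, $\ell x(t)=0$ for $t<T$ along *every* input. Define

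$$A_\theta=A+\theta\,(1,2,\dots,n')^\top\ell .$$

The added term vanishes on all states reached before time $T$. Hence all the nets $\Sigma_\theta$ have the same trajectories up to time $T$, which is assertion 1. An equivalence between two nets with output matrix $I$ must have $Q=I$. Since $\ell\neq0$, assertion 2 follows.

For all but finitely many $\theta$, the $n'$ numbers

$$(A_\theta x^*)_i=A_ix^*+i\,\theta\,\ell x^*$$

are distinct. Fix such a $\theta$. Let $\tilde\Sigma$ be any net of dimension at most $n'$ which is i/o equivalent to $\Sigma_\theta$. Let $\tilde x^*$ be its state after the input leading to $x^*$. Comparing the next outputs gives

$$\sigma\big(B_iu+(A_\theta x^*)_i\big)=\sum_j\tilde C_{ij}\,\sigma\big(\tilde B_ju+\tilde A_j\tilde x^*\big)\qquad\text{for all } i \text{ and } u.$$

The $n'$ pairs $(B_i,(A_\theta x^*)_i)$ are distinct up to sign. By oddness and **IP**, each of them occurs, up to sign, among the pairs $(\tilde B_j,\tilde A_j\tilde x^*)$. Thus $\tilde\Sigma$ has dimension $n'$. After replacing it by an equivalent net, we have $\tilde B=B$ and $\tilde A\tilde x^*=A_\theta x^*$. Now **IP** gives $\tilde C=I$.

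The two nets therefore have the same state trajectories, and in particular $\tilde x_0=x_0$. For every reachable state $x$ we have $\vec\sigma(\tilde Ax+Bu)=\vec\sigma(A_\theta x+Bu)$ for all $u$, so $\tilde Ax=A_\theta x$ by **IP**. By Lemma 4.1, the successors of $x^*$ span $\mathbb R^{n'}$. Hence $\tilde A=A_\theta$, which proves assertion 3 and Theorem 2.

Finally, take two distinct values of $\theta$ for which assertion 3 holds. The corresponding nets agree up to time $T$ and are not i/o equivalent. Thus $L(n,r)>T$, which is the lower bound in (2) for $n\ge30$. For $n<30$ the left side of (2) is at most $1$, provided that $r_0\ge30$. This completes the proof of Theorem 1. ∎

## References

[1] Albertini, F., and E.D. Sontag, "For neural networks, function determines form," *Neural Networks* **6**(1993): 975-990.

[2] Albertini, F., and E.D. Sontag, "Identifiability of discrete-time neural networks," *Proc. European Control Conference*, Groningen, 1993, pp. 460-465.

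[3] Albertini, F., and E.D. Sontag, "Uniqueness of weights for recurrent nets," *Proc. MTNS '93*, Regensburg, 1993.

[4] Berend, D., and T. Tassa, "Improved bounds on Bell numbers and on moments of sums of random variables," *Probability and Mathematical Statistics* **30**(2010): 185-205.

[5] Chen, Y., S. Gilroy, A. Maletti, J. May, and K. Knight, "Recurrent neural networks as weighted language recognizers," arXiv:1711.05408.

[6] Chrobak, M., "Finite automata and unary languages," *Theoretical Computer Science* **47**(1986): 149-158.

[7] Goles, E., and J. Olivos, "The convergence of symmetric threshold automata," *Information and Control* **51**(1981): 98-104.

[8] Grohs, P., and M. Trödler, "Full rank and stable sampling of tanh networks," arXiv:2611.25867.

[9] Kiefer, S., and B.D. McKay, "The iteration number of colour refinement," arXiv:2005.10182.

[10] Landau, E., "Über die Maximalordnung der Permutationen gegebenen Grades," *Archiv der Mathematik und Physik* (3) **5**(1903): 92-103.

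[11] Moerman, J., M. Sammartino, A. Silva, B. Klin, and M. Szynwelski, "Learning nominal automata," arXiv:1607.06268.

[12] Moore, E.F., "Gedanken-experiments on sequential machines," in *Automata Studies*, Princeton University Press, 1956, pp. 129-153.

[13] Murawski, A.S., S.J. Ramsay, and N. Tzevelekos, "Bisimilarity in fresh-register automata," arXiv:2005.06411.

[14] Schwarz, Š., "On the semigroup of binary relations on a finite set," *Czechoslovak Mathematical Journal* **20**(1970): 632-679; and "On a sharp estimation in the theory of binary relations on a finite set," same volume, 703-714.

[15] Sontag, E.D., "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *Journal of Nonlinear Science* **12**(2002): 553-583.

[16] Stewart, I., M. Golubitsky, and M. Pivato, "Symmetry groupoids and patterns of synchrony in coupled cell networks," *SIAM Journal on Applied Dynamical Systems* **2**(2003): 609-646.

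[17] Sussmann, H.J., "Uniqueness of the weights for minimal feedforward nets with a given input-output map," *Neural Networks* **5**(1992): 589-593.

[18] Vlačić, V., and H. Bölcskei, "Affine symmetries and neural network identifiability," *Advances in Mathematics* **376**(2021): 107485.
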